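# SUMMABLE CORRECTIONS AND UNBIASED SEQUENTIAL ESTIMATION OF A CONTINUOUS DENSITY AND ITS MODE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

This paper determines which real parameters have an unbiased sequential estimate, for an arbitrary family of distributions of independent identically distributed observations. The answer is then applied to a continuous probability density and its mode.

Let $X_1,X_2,\dots$ be independent $m$-dimensional random vectors with density $f$. Yamato [20] (see also Wolverton and Wagner [19]) replaced the estimate of Parzen [14] by one that is corrected at each observation:

$$\hat f_n(x)=\frac{n-1}{n}\hat f_{n-1}(x)+\frac1{nh_n^m}K\Big(\frac{x-X_n}{h_n}\Big).\tag{1.1}$$

Under conditions on $K$ and $h_n$, he showed that (1.1) is asymptotically unbiased for continuous $f$, and that its maximizer is consistent for the unique mode of a uniformly continuous $f$. He ended by comparing it with the exactly unbiased estimate available in a normal model.

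Rosenblatt's theorem [16] excludes exact unbiasedness for continuous densities, but only for a fixed sample size. This leaves two questions. Can sequential sampling remove the bias? Can the successive corrections of a consistent estimate have a finite sum? We shall see that they are the same question.

Let $X_1,X_2,\dots$ now take values in any measurable space, with common law $P$ in a family $\mathcal P$. Let $U$ be an independent uniform variable, available for randomization, and let $\theta:\mathcal P\to R$.

A *statistic* is a measurable function of $(U,X_1,\dots,X_n)$ for a fixed $n$. A *sequential estimate* is a stopping time $N$ together with a real variable $T$ determined by $U$ and the observations up to $N$. It is *unbiased at* $P$ if

$$P(N<\infty)=1,\qquad E_P|T|<\infty,\qquad E_PT=\theta(P).\tag{1.2}$$

For real statistics $\theta_n$ based on the first $n$ observations, put $\theta_0=0$ and define the *total correction*

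$$V=\sum_{n\ge1}|\theta_n-\theta_{n-1}|.\tag{1.3}$$

For fixed sample size, unbiased estimability was studied by Halmos [7], Bickel and Lehmann [2], and Liu and Brown [12]. Sequential binomial estimation was treated by Girshick, Mosteller and Savage [6] and by Bhandari and Bose [1]. Keane and O'Brien [10] characterized the functions of a Bernoulli parameter with an unbiased estimate in $[0,1]$, and Jacob and Thiery [9] studied nonnegative estimates of functions of a mean. The randomized telescoping formula (3.1) below is known from McLeish [13] and Rhee and Glynn [15]. Rychlik [18] obtained unbiased density estimates with a random sample size under local regularity conditions. To our knowledge, no necessary and sufficient condition for a general family has been given.

The topology we use is that of Le Cam and Schwartz [11], who characterized consistent estimability. Semicontinuity was used for one-sided inference by Donoho [4], and topological accounts of the reversals of a consistent method appear in Genin and Kelly [5]. Differences of semicontinuous functions are a familiar class in analysis; see Haydon, Odell and Rosenthal [8].

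In section 2 we shall introduce the topology.

In section 3 we shall prove that three properties of $\theta$ are equivalent: having an unbiased sequential estimate, having a consistent estimate with finite total correction, and being a difference of two nonnegative lower semicontinuous functions. In particular, mutual information, when finite, and the binary Bayes error have unbiased sequential estimates without any smoothness assumption.

In section 4 we shall characterize the parameters for which the estimate can have finite variance.

In section 5 we shall treat continuous densities on a cube. Whatever the procedure, outside a meagre set of densities it is unbiased only on a Lebesgue null set of points. This cannot be improved: for every larger Hausdorff gauge, there is a procedure which, for every continuous density, is unbiased on a set of infinite measure in that gauge.

In section 6 we shall show that, over the continuous densities, the height of the mode has an unbiased sequential estimate but its location has none.

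In section 7 we shall find, for Hölder densities of order at most one, exactly which moments of an unbiased estimate can be bounded together with its expected sample size.

We have not characterized, for a general family, when finite variance and finite expected sample size can be had together.

## 2. Moment functions.

A *moment function* is a function $P\mapsto E_PS$, where $S$ is a bounded statistic. A *moment map* is a sequence $\mu=(\mu_1,\mu_2,\dots)$ of moment functions of $[0,1]$-valued statistics. Give $H=[0,1]^{\mathbb N}$ the metric

$$d(z,z')=\sum_i2^{-i}|z_i-z_i'|.$$

Topological terms *relative to* $\mu$ refer to the pseudometric $d(\mu(P),\mu(P'))$ on $\mathcal P$. After rescaling, any countable set of moment functions can be included in one moment map.

Let $\tau$ be the weakest topology making all moment functions continuous. For densities on a cube, we write $f_j\rightharpoonup f$ if the $f_j$ are uniformly bounded and $\int\psi f_j\to\int\psi f$ for every integrable $\psi$.

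**LEMMA 1.** *(1) Given a moment map $\mu$ and $\varepsilon,\delta>0$, there is a nonrandomized statistic $z$, taking finitely many values in $H$, such that $P\{d(z,\mu(P))>\varepsilon\}\le\delta$ for all $P$.*

*(2) If $\mathcal P$ is separable in total variation, then any countable collection of $\tau$-open sets is open relative to a single moment map. This applies to every family of densities on $R^m$.*

*(3) If $f_j\rightharpoonup f$, then every moment function converges along $f_j$ to its value at $f$.*

PROOF. For (1), integrate out $U$ and estimate finitely many coordinates by averages over disjoint blocks of observations. Round the averages, set the other coordinates equal to zero, and apply Chebyshev's inequality.

For (2), moment functions are continuous in total variation. Hence each union of basic $\tau$-open sets is a union of countably many of them, and each of these involves finitely many moment functions.

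For (3), the products $f_j(x_1)\cdots f_j(x_n)$ are uniformly bounded, and their integrals against $\psi_1(x_1)\cdots\psi_n(x_n)$ converge. Such test functions span a dense subspace of $L^1$. ∎

Thus, for families of densities, the conditions "relative to some moment map" in Theorems 1 and 2 may simply be read in $\tau$.

We say that a sequence $g_0=0,g_1,g_2,\dots$ *converges absolutely* to $c$ if $g_n\to c$ and $\sum|g_n-g_{n-1}|<\infty$.

A *procedure* is either a sequential estimate or a sequence $\{\theta_n\}$. A sequential estimate *succeeds at* $P$ if (1.2) holds. A sequence *succeeds at* $P$ if $P(V<\infty)>0$ and some subsequence of $\theta_n$ tends to $\theta(P)$ in probability.

**LEMMA 2.** *To each procedure there correspond functions $g_n$ on $\mathcal P$, each a ratio of moment functions with positive denominator, such that $g_n(P)$ converges absolutely to $\theta(P)$ wherever the procedure succeeds.*

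PROOF. For a sequential estimate put

$$A_n=\{N\le n,\ |T|\le n\},\qquad g_n(P)=E_P[T1_{A_n}].\tag{2.1}$$

The events $A_n$ increase. Under (1.2) we therefore have $g_n(P)\to\theta(P)$ and

$$\sum_n|g_n(P)-g_{n-1}(P)|\le E_P|T|.\tag{2.2}$$

For a sequence, let $V_n$ be the $n$-th partial sum of (1.3), and put

$$a_n=E_P[\theta_ne^{-V_n}],\qquad b_n=E_Pe^{-V_n},\qquad g_n=a_n/b_n.$$

Since $|\theta_n|\le V_n$, the statistics involved are bounded by one, and

$$|\theta_ne^{-V_n}-\theta_{n-1}e^{-V_{n-1}}|\le\int_{V_{n-1}}^{V_n}(1+t)e^{-t}\,dt.$$

Hence $\sum|a_n-a_{n-1}|\le2$.

Suppose the sequence succeeds at $P$. Then $b_n$ decreases to $b=E_Pe^{-V}>0$, and so $\sum|g_n-g_{n-1}|\le4/b$. On $\{V<\infty\}$ the sequence $\theta_n$ converges, and its limit is $\theta(P)$ almost surely. On $\{V=\infty\}$ we have $\theta_ne^{-V_n}\to0$. Therefore $a_n\to b\,\theta(P)$. ∎

## 3. Unbiasedness and summable corrections.

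**THEOREM 1.** *For any family $\mathcal P$ and any $\theta:\mathcal P\to R$, the following are equivalent.*

*(a) Some sequential estimate is unbiased at every $P$.*

*(b) Some sequence $\theta_n$ converges almost surely to $\theta(P)$, with $E_PV<\infty$, for every $P$.*

*(c) Some sequence $\theta_n$ converges in probability to $\theta(P)$, with $P(V<\infty)>0$, for every $P$.*

*(d) $\theta=u-v$, where $u,v:\mathcal P\to[0,\infty)$ are lower semicontinuous relative to some moment map.*

*When these hold, $N$ may be taken independent of the observations, with any prescribed probabilities $p_k>0$, $k\ge1$. For a family of densities on $R^m$, there is also a nonrandomized unbiased estimate with $E_PN=2e-1$.*

PROOF. Clearly (b) implies (c).

Suppose (a) or (c) holds. Take $g_n$ from Lemma 2, and a moment map containing their numerators and denominators. The functions

$$u=\sum_n(g_n-g_{n-1})^+,\qquad v=\sum_n(g_n-g_{n-1})^-$$

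are finite, and each is an increasing limit of continuous functions. Their difference is $\theta$. This gives (d).

Suppose (d) holds. For $z\in H$ and $k\ge0$ define

$$u_k(z)=\min\Big\{k,\ \inf_{P\in\mathcal P}\,[u(P)+k\,d(z,\mu(P))]\Big\},$$

and define $v_k$ likewise. These are bounded Lipschitz functions, increasing in $k$, with $u_0=v_0=0$. By lower semicontinuity, $u_k(\mu(P))\uparrow u(P)$ and $v_k(\mu(P))\uparrow v(P)$.

Put $\psi_k=u_k-v_k$ and fix $\varepsilon>0$. By Lemma 1(1) there are nonrandomized statistics $S_k$, based on sample sizes $n_1<n_2<\cdots$, with

$$\sup_PE_P|S_k-\psi_k(\mu(P))|\le\varepsilon2^{-k-1}.$$

Set $\theta_n=0$ for $n<n_1$, and $\theta_n=S_k$ for $n_k\le n<n_{k+1}$. Then $\theta_n\to\theta(P)$ almost surely, and $E_PV\le u(P)+v(P)+\varepsilon$. This gives (b).

Suppose (b) holds. Draw $\kappa$ with probabilities $p_k$, independently of the sequence $\{\theta_n\}$, and put

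$$N=\kappa,\qquad T=\frac{\theta_\kappa-\theta_{\kappa-1}}{p_\kappa}.\tag{3.1}$$

Then $E_P|T|=E_PV<\infty$, and $E_PT=E_P\sum(\theta_n-\theta_{n-1})=\theta(P)$. This gives (a), with the prescribed law of $N$.

Finally, for densities, let $\kappa$ be the first $k$ at which the first coordinate of $X_{k+1}$ is smaller than that of $X_k$. Then $P(\kappa\ge k)=1/k!$ for every $P$. Apply (3.1) to the nonrandomized sequence constructed above, computed from $X_{\kappa+2},\dots,X_{2\kappa+1}$. The expected sample size is $2(e-1)+1$. This completes the proof.

The proof and (2.2) also give a quantitative statement. The infima of $\sup_PE_P|T|$ in (a), of $\sup_PE_PV$ in (b), and of $\sup_P(u+v)$ in (d) are equal.

For Bernoulli trials with $0<p<1$, the moment functions are polynomials and include $p$ itself. So the estimable functions are exactly the differences of nonnegative lower semicontinuous functions on $(0,1)$.

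**COROLLARY 1.** *A real parameter has an unbiased sequential estimate in each of the following cases.*

*(1) $\mathcal P$ is a convex set of densities on $R^m$, and $\theta$ is convex and lower semicontinuous in the $L^1$ norm.*

*(2) $\mathcal P$ is any family of Borel distributions on $R^m$, and $\theta$ is bounded below and lower semicontinuous for weak convergence.*

PROOF. In case (1), the closure of the epigraph in $L^1\times R$ is convex, and its intersection with $\mathcal P\times R$ is the epigraph. By the separation theorem, $\theta$ is a supremum of functions $c+\int\psi f$ with bounded $\psi$. Hence $\theta$ is bounded below and $\tau$-lower semicontinuous. Apply Lemma 1(2) to the sets $\{\theta>t\}$ with $t$ rational.

In case (2), weak convergence is the convergence given by a countable set of bounded continuous test functions. In both cases (d) holds. ∎

Case (1) covers $\int f\log f$ on a cube, $\int f^p$ for $p>1$, and the $L^1$ distance from a given density, each on the family where it is finite.

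Case (2) covers mutual information wherever it is finite, since relative entropy is jointly lower semicontinuous. It also covers the Bayes error for predicting $Y\in\{0,1\}$ from $X$, since one minus twice this error is the supremum of $E[(2Y-1)\psi(X)]$ over continuous $|\psi|\le1$.

## 4. Finite variance.

The estimate (3.1) may have very heavy tails. The next theorem says exactly when this can be avoided.

**THEOREM 2.** *For any family $\mathcal P$ and any $\theta:\mathcal P\to R$, the following are equivalent.*

*(a) For some $q>1$, there is a sequential estimate which is unbiased and has $E_P|T|^q<\infty$ at every $P$.*

*(b) There is a sequential estimate which is unbiased and has all moments finite at every $P$.*

*(c) Relative to some moment map, $\mathcal P$ is a countable union of closed sets, and the restriction of $\theta$ to each of them is continuous.*

PROOF. Clearly (b) implies (a).

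Suppose (a) holds. With $A_n$ as in (2.1), take a moment map containing $P(A_n)$, $E_P[T1_{A_n}]$ and $E_P[|T|^q1_{A_n}]$ for all $n$. The sets $F_M=\{P:E_P|T|^q\le M\}$, $M=1,2,\dots$, are closed and cover $\mathcal P$. On $F_M$, Hölder's inequality gives

$$|\theta(P)-E_P[T1_{A_n}]|\le M^{1/q}\{1-P(A_n)\}^{1-1/q}.$$

Therefore, as $P'\to P$ within $F_M$,

$$\limsup|\theta(P')-\theta(P)|\le2M^{1/q}\{1-P(A_n)\}^{1-1/q}.$$

Letting $n\to\infty$ proves (c).

Suppose (c) holds. Taking finite unions, we may assume that the closed sets $F_k$ increase. Put $Z=\mu(\mathcal P)$. Truncate $\theta$ on $F_k$ at $\pm k$, and extend it by Tietze's theorem to a continuous function $\psi_k:Z\to[-k,k]$. For each $P$ we have $\psi_k(\mu(P))=\theta(P)$ for all large $k$.

We estimate $\psi_k$ sequentially. Given $\varepsilon,\delta>0$, Lemma 1(1) provides statistics $z_i$ with

$$P\{d(z_i,\mu(P))>2^{-i}\}\le\delta2^{-i}.$$

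Stop at the first $i$ for which $\psi_k$ oscillates by at most $\varepsilon$ on $\{z\in Z:d(z,z_i)\le2^{-i}\}$. Let $S_k$ be one of its values on that set, or zero if the set is empty.

The rule stops almost surely, because $z_i\to\mu(P)$ almost surely and $\psi_k$ is continuous. With probability at least $1-\delta$, all the sets contain $\mu(P)$, and then the error is at most $\varepsilon$. The error never exceeds $2k$. We can thus arrange that

$$\sup_P\{E_P|S_k-\psi_k(\mu(P))|^k\}^{1/k}\le4^{-k}.$$

Draw $\kappa$ independently with probabilities $2^{-k}$, and put $T=2^\kappa(S_\kappa-S_{\kappa-1})$, with $S_0=0$. Fix $P$ and $q\ge1$. For all large $k$ we have $E_P|S_k-S_{k-1}|^q\le(5\cdot4^{-k})^q$, and the earlier terms are finite. Consequently

$$E_P|T|^q=\sum_k2^{k(q-1)}E_P|S_k-S_{k-1}|^q<\infty,$$

and $E_PT=\lim E_PS_k=\theta(P)$. This proves (b) and the theorem.

## 5. Estimation of a continuous density.

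Let $\Omega=[0,1]^m$, and let $\mathcal C$ be the set of continuous densities on $\Omega$ with the uniform metric. This space is complete, so the complement of a meagre set is dense. We write $|G|$ for Lebesgue measure. Procedures indexed by $x\in\Omega$ are assumed jointly measurable, and their stopping rules may depend on $x$.

**THEOREM 3.** *(1) Let $(N(x),T(x))$ be any sequential estimates. For every $f$ outside a meagre subset of $\mathcal C$, the set of $x$ at which $T(x)$ is unbiased for $f(x)$ has Lebesgue measure zero.*

*(2) Let $\hat f_n(x)$ be any sequence of estimates. For every $f$ outside a meagre subset of $\mathcal C$, the following holds. If $\hat f_n\to f$ in probability, either at almost every point or in $L^1$ norm, then with probability one*

$$\sum_n|\hat f_n(x)-\hat f_{n-1}(x)|=\infty\quad\text{for almost every }x.$$

**THEOREM 4.** *Let $\varphi$ be continuous and increasing, with $\varphi(0)=0$ and $\varphi(r)/r^m\to\infty$ as $r\to0$. There are sequential estimates $T(x)$, with a common sample size of any prescribed law $p_k>0$, having the following property. For every $f\in\mathcal C$, the points $x$ at which $T(x)$ is unbiased for $f(x)$ have infinite Hausdorff $\varphi$-measure in every nonempty open subset of $\Omega$.*

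In particular, a single procedure is unbiased on a set of Hausdorff dimension $m$ for every continuous density. The set depends on the density, as the next theorem shows.

**THEOREM 5.** *Let $\sigma$ be a finite signed measure on $\Omega$. The parameter $\int f\,d\sigma$ has an unbiased sequential estimate over $\mathcal C$ if and only if $\sigma$ is absolutely continuous. Otherwise, every procedure succeeds only on a meagre set. This includes the value $f(x)$ at any given point.*

Theorems 3 and 4 are counterparts, for statistical procedures, of two results on bounded analytic functions. Rudin [17] showed that the radial variation can be infinite almost everywhere, and Bourgain [3] that it is always finite somewhere. The change of measure in the proof of Theorem 4 is a simple martingale form of Bourgain's idea.

We need two lemmas. In both, $g_0=0,g_1,\dots$ are real functions on $\mathcal C$ that are continuous along sequences $f_j\rightharpoonup f$. By Lemma 1(3), the functions of Lemma 2 have this property. Put $w=\sum|g_n-g_{n-1}|$, and put $g=\lim g_n$ wherever $w<\infty$.

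**LEMMA 3.** *If $f_j\rightharpoonup f$, then $\liminf w(f_j)\ge w(f)$. If moreover $w(f)$ and all $w(f_j)$ are finite, then*

$$\liminf_j\{w(f_j)-|g(f_j)-g(f)|\}\ge w(f).\tag{5.1}$$

PROOF. The partial sums $w_n$ of $w$ are continuous along the sequence, which gives the first assertion. Next, $w(f_j)\ge w_n(f_j)+|g(f_j)-g_n(f_j)|$. Hence the expression in braces is at least $w_n(f_j)-|g_n(f_j)-g(f)|$. Let $j\to\infty$ and then $n\to\infty$. ∎

Every ball in $\mathcal C$ contains a ball

$$B=\{f\in\mathcal C:\|f-f_0\|_\infty<\rho\},\qquad\min f_0>\rho.\tag{5.2}$$

Any continuous function of integral one, at uniform distance less than $\rho$ from $f_0$, belongs to $B$.

**LEMMA 4.** *Let $\theta$ be defined on $\mathcal C_0\subset\mathcal C$. Suppose every ball contains a ball $B$ for which there is $c>0$ with the following property. For each $f\in B\cap\mathcal C_0$ there are $f_j^0\in B$ with $f_j^0\rightharpoonup f$, such that*

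$$\liminf_j|\theta(f_j)-\theta(f)|\ge c$$

*whenever $f_j\in\mathcal C_0$ and $\|f_j-f_j^0\|_\infty\to0$. Then every procedure succeeds only on a meagre set.*

PROOF. By Lemma 2, it is enough to show that each set $\mathcal A=\{f\in\mathcal C_0:w(f)\le M,\ g(f)=\theta(f)\}$ is nowhere dense. Otherwise $\mathcal A$ is dense in one of the stated balls $B$. Choose $f\in\mathcal A\cap B$ with $w(f)>\sup_{\mathcal A\cap B}w-c$. Choose $f_j\in\mathcal A\cap B$ with $\|f_j-f_j^0\|_\infty\to0$. Then (5.1) gives $\liminf w(f_j)\ge w(f)+c$, a contradiction. ∎

PROOF OF THEOREM 3. Apply Lemma 2 at each $x$, obtaining $g_n(f,x)$, $w(f,x)$ and $g(f,x)$. These are measurable in $x$. Put

$$G_M(f)=\{x:w(f,x)\le M,\ g(f,x)=f(x)\}.$$

We shall show that, outside a meagre set of $f$, all the sets $G_M(f)$ are null. This proves (1). It also proves (2), by Fubini's theorem, because convergence in probability in $L^1$ yields a subsequence converging almost surely at almost every $x$.

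If $|G_M(f)|>0$, Lebesgue's density theorem gives a dyadic cube $G$ such that $f$ belongs to

$$\mathcal A=\{f\in\mathcal C:|G\setminus G_M(f)|\le|G|/10\}.$$

There are countably many pairs $(M,G)$ with $M$ an integer. So it suffices to prove that each $\mathcal A$ is nowhere dense. Suppose that $\mathcal A$ is dense in a ball (5.2). Define

$$\Phi(f)=\int_\Omega\min\{w(f,x),M\}\,dx,\qquad\Psi(f)=\Phi(f)-\lambda\|f-f_0\|_2^2,\qquad\lambda=\frac{160(M+1)}{\rho^2|G|}.$$

The supremum $s$ of $\Psi$ on $\mathcal A\cap B$ lies in $[0,M]$, since $\mathcal A$ contains points arbitrarily close to $f_0$. Choose $0<\delta<\rho/2$ so small that

$$\eta=\delta|G|/12-\lambda\delta^2\in(0,1).$$

Then choose $f\in\mathcal A\cap B$ with $\Psi(f)>s-\eta$. Writing $y=f-f_0$, we have $\lambda\|y\|_2^2\le M+1$. Hence

$$|\{x:|y(x)|>\rho/4\}|\le|G|/10.\tag{5.3}$$

Put $\chi=(1-2|y|/\rho)^+$ and

$$f_j^0(x)=f(x)+\delta\chi(x)\cos(2\pi jx_1)-c_j,$$

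where the constant $c_j$ makes the integral one. By the Riemann–Lebesgue lemma, $c_j\to0$ and $f_j^0\rightharpoonup f$. Since

$$|y|+\delta\chi\le\max\{\|y\|_\infty,\ \rho/2+\delta\}<\rho,$$

we have $f_j^0\in B$ for large $j$. Choose $f_j\in\mathcal A\cap B$ with $\|f_j-f_j^0\|_\infty\to0$, and let $D_j=G_M(f)\cap G_M(f_j)$.

For each $x$, apply (5.1) along the indices with $x\in D_j$, and the first part of Lemma 3 along the others. This gives

$$\liminf_j\Big[\min\{w(f_j,x),M\}-\min\{w(f,x),M\}-|f_j(x)-f(x)|1_{D_j}(x)\Big]\ge0.$$

The expression in brackets is uniformly bounded. By Fatou's lemma,

$$\liminf_j\Big\{\Phi(f_j)-\Phi(f)-\int_{D_j}|f_j-f|\Big\}\ge0.\tag{5.4}$$

The part of $G$ where $|\cos(2\pi jx_1)|<1/2$ has measure tending to $|G|/3$. Also $|G\setminus D_j|\le|G|/5$. Together with (5.3), this shows that for large $j$ there is a subset of $D_j$, of measure at least $|G|/3$, on which $\chi\ge1/2$ and $|\cos(2\pi jx_1)|\ge1/2$. On that subset $|f_j-f|\ge\delta/4-o(1)$. Thus (5.4) gives

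$$\liminf\Phi(f_j)\ge\Phi(f)+\delta|G|/12.$$

On the other hand, $\int y(f_j-f)\to0$, so that

$$\limsup\|f_j-f_0\|_2^2\le\|y\|_2^2+\delta^2.$$

It follows that $\liminf\Psi(f_j)\ge\Psi(f)+\eta>s$. This contradiction proves the theorem.

PROOF OF THEOREM 4. Choose integers $0=j_0<j_1<\cdots$ with $j_k\ge2k$, such that $\varphi(r)\ge3^kr^m$ for $r\le2^{-j_k}$ and $k\ge1$. Let $\mathcal D_k$ be the partition of $\Omega$ into dyadic cubes of side $2^{-j_k}$. Let $M_k(x)$ be the average of $f$ on the cube of $\mathcal D_k$ containing $x$, and put $d_k=M_k-M_{k-1}$.

The histogram $H_k$ on $\mathcal D_k$, based on $n_k$ observations, satisfies

$$E_f|H_k(x)-M_k(x)|\le2^{mj_k}n_k^{-1/2}.$$

Choose increasing $n_k$, $k\ge1$, making this at most $2^{-k}$. Use (3.1), with $\theta_n=H_k(x)$ for $n_k\le n<n_{k+1}$ and $\theta_n=0$ for $n<n_1$. Since $M_k(x)\to f(x)$, the resulting estimate is unbiased at every point of

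$$\Gamma=\Big\{x:\sum_k|d_k(x)|<\infty\Big\}.$$

It remains to show that $\Gamma$ has infinite $\varphi$-measure in each cube $I\in\mathcal D_l$. In the rest of the proof, $E$ denotes expectation under the uniform law on $I$. Put $s_k=\operatorname{sign}d_k$, $Z_l=1$, and

$$Z_k=Z_{k-1}\Big\{1-\tfrac12\big(s_k-E[s_k\mid\mathcal D_{k-1}]\big)\Big\},\qquad k>l.$$

Each factor lies in $[0,2]$ and has conditional mean one. Let $\nu$ be a weak limit point of the probability measures $Z_k\,dx/|I|$ on the closure of $I$.

For the $k$-th and all later measures, a slab of width $2^{-j_k}$ about a coordinate hyperplane has mass $O(2^{k-j_k})$. Hence $\nu$ gives no mass to the boundaries of the cubes. Therefore $\nu(J)=E[Z_k1_J]$ for $J\in\mathcal D_k$, $k\ge l$.

Since $E[d_k\mid\mathcal D_{k-1}]=0$, we have

$$\int d_k\,d\nu=-\tfrac12E[Z_{k-1}|d_k|],\qquad\int|d_k|\,d\nu\le2E[Z_{k-1}|d_k|].$$

Summing, and using $M_k\ge0$, we obtain

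$$\int\sum_{k>l}|d_k|\,d\nu\le4\int M_l\,d\nu<\infty.$$

Thus $\nu(\Gamma\cap I)=1$.

Finally, let a set $A$ have diameter $r$, where $2^{-j_{k+1}}\le r<2^{-j_k}$ and $k>l$. The cubes of $\mathcal D_{k+1}$ meeting $A$ have total volume at most $(3r)^m$. Hence their $\nu$-measure is at most

$$2^{k+1}(3r)^m/|I|\le C(2/3)^k\varphi(r),$$

where $C$ depends only on $I$ and $m$. Any cover of $\Gamma\cap I$ by sets of diameters $r_i<2^{-j_k}$ therefore has $\sum\varphi(r_i)\ge(3/2)^k/C$. Letting $k\to\infty$ completes the proof.

PROOF OF THEOREM 5. If $\sigma$ has density $\psi$, then $\psi(X_1)$ is unbiased, because $f$ is bounded.

Otherwise there is a compact Lebesgue null set $L$ with $\sigma(L)\ne0$. Put $b_j(x)=(1-j\operatorname{dist}(x,L))^+$. For $f$ in a ball (5.2), define

$$f_j^0=(1-b_j)f+b_j(f_0\pm\rho/2)-c_j,$$

where $c_j\to0$ makes the integral one. Then $f_j^0\in B$ for large $j$, and $f_j^0\rightharpoonup f$. Moreover,

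$$\int(f_j^0-f)\,d\sigma\to\int_L(f_0\pm\rho/2-f)\,d\sigma.$$

The two limits differ by $\rho\sigma(L)$, so one of them has absolute value at least $\rho|\sigma(L)|/2$. Lemma 4 applies with this constant. ∎

## 6. Estimation of the mode.

Let $\mathcal C_0$ consist of the $f\in\mathcal C$ with a unique maximizer. Its complement is meagre, since the densities whose set of maximizers has diameter less than $1/k$ form a dense open set.

**THEOREM 6.** *(1) Every procedure for a coordinate of the mode succeeds only on a meagre subset of $\mathcal C$. Thus the mode has no unbiased sequential estimate over $\mathcal C_0$. Every estimate of the mode that is consistent on $\mathcal C_0$ travels an infinite total distance, almost surely, for all $f\in\mathcal C_0$ outside a meagre set.*

*(2) The height $\max f$ has an unbiased sequential estimate over $\mathcal C$. For no $q>1$ does such an estimate have a finite $q$-th absolute moment at every $f\in\mathcal C$.*

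PROOF. By cutting off the top of a positive density and renormalizing, we see that every ball contains a ball (5.2) whose centre $f_0$ equals its maximum on some cube.

Let $a$ be an interior point of that cube. Let $b_j$ be continuous, with $0\le b_j\le1$, $b_j(a)=1$, and supports shrinking to $a$. For $f\in B$, choose $t$ with $\max f<t<\max f_0+\rho$, and put

$$f_j^0=(1-b_j)f+tb_j-c_j,\tag{6.1}$$

where $c_j\to0$ normalizes the integral. Since $|t-\max f_0|<\rho$, we have $f_j^0\in B$ for large $j$. Also $f_j^0\rightharpoonup f$. If $\|f_j-f_j^0\|_\infty\to0$, then $\max f_j\to t$, and all maximizers of $f_j$ tend to $a$.

Fix two interior points of the cube whose coordinates under consideration differ by $2c>0$. For each $f\in B\cap\mathcal C_0$, one of these coordinates is at distance at least $c$ from that of the mode of $f$. Take that point as $a$. Then Lemma 4 proves (1).

For (2), $\max f$ is the supremum of the averages of $f$ over dyadic cubes. These averages are moment functions, so Theorem 1 gives an unbiased estimate.

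If such an estimate had a finite $q$-th moment everywhere, Theorem 2 would cover $\mathcal C$ by countably many closed sets on which $\max f$ is continuous relative to a moment map. These sets are also uniformly closed, so one of them contains a ball. The sequence (6.1) contradicts continuity on that ball. This completes the proof.

**COROLLARY 2.** *Over the family of all Hölder continuous densities on $\Omega$, with exponent and constant both unknown, $f(x)$ and $\max f$ have unbiased sequential estimates with all moments finite. The same holds for each coordinate of the mode, over the subfamily with a unique mode.*

PROOF. The sets

$$F_j=\{f\in\mathcal C:|f(y)-f(z)|\le j\|y-z\|^{1/j}\text{ for all }y,z\}$$

cover the family and are compact in the uniform metric. So they are closed for weak convergence of distributions, and on each of them weak and uniform convergence agree. The stated parameters are continuous for uniform convergence on their domains. Apply Theorem 2. ∎

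## 7. Comparison with the Hölder case.

Corollary 2 places no bound on the sample size. We now impose one, and return to the estimate (1.1). Fix $0<\beta\le1$, $L>0$ and an interior point $x$ of $\Omega$. Let

$$\mathcal H=\{f\in\mathcal C:|f(y)-f(z)|\le L\|y-z\|^\beta\text{ for all }y,z\},\qquad r=\frac{\beta}{2\beta+m},\qquad q_*=\frac{2\beta+m}{\beta+m}.$$

**THEOREM 7.** *Let $q\ge1$. There is a sequential estimate of $f(x)$, unbiased over $\mathcal H$, with*

$$\sup_{\mathcal H}E_fN<\infty,\qquad\sup_{\mathcal H}E_f|T|^q<\infty,\tag{7.1}$$

*if and only if $q<q_*$. In that case, for every $n$, an unbiased estimate can be constructed from (1.1) with $E_fN\le Cn$ and $\{E_f|T-f(x)|^q\}^{1/q}\le Cn^{-r}$, where $C$ does not depend on $n$ or $f$.*

The construction is of the kind used in [15] and [18]. The point of the theorem is that no sequential procedure has a larger range of moments, and that $q_*$ itself is excluded.

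PROOF. Suppose $q<q_*$. In (1.1) take the uniform kernel and $h_j=j^{-1/(2\beta+m)}$. Uniformly over $\mathcal H$, the bias is $O(n^{-1}\sum_{j\le n}h_j^\beta)$ and the variance is $O(n^{-2}\sum_{j\le n}h_j^{-m})$. Hence $E_f|\hat f_n(x)-f(x)|^2\le Cn^{-2r}$.

Draw $\kappa$ independently, with $p_k$ proportional to $2^{-k}k^{-2}$. Put

$$N=2^\kappa n,\qquad T=\hat f_n(x)+\frac{\hat f_{2^\kappa n}(x)-\hat f_{2^{\kappa-1}n}(x)}{p_\kappa}.$$

Then $E_fN\le Cn$. Since $q<2$ and $q-1<rq$, the second term of $T$ has $q$-th absolute moment at most

$$C\sum_kp_k^{1-q}(2^kn)^{-rq}\le C'n^{-rq}.$$

Telescoping gives $E_fT=f(x)$.

For the converse it suffices to exclude (7.1) with $q=q_*$. The conjugate exponent is then $1/r>2$.

Let $\mathcal A$ consist of the densities in $\mathcal H$ that have minimum greater than $1/2$, have Hölder constant less than $L$, and are constant near $x$. It contains the uniform density. Fix a smooth compactly supported function $b$ on $R^m$, with $\int b=0$ and $\beta$-Hölder constant less than $L$, which equals a constant $a>0$ near the origin. For $f\in\mathcal A$ put

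$$f_h(y)=f(y)+h^\beta b\big((y-x)/h\big).$$

For small $h$ we have $f_h\in\mathcal A$. To check the Hölder constant, note that only $b$ contributes for pairs of points in the neighbourhood where $f$ is constant. For the other pairs, the perturbation changes the Hölder quotient by $O(h^\beta)$.

Let $W=\sup_{\mathcal A}E_f|T|^q$ and $\varepsilon>0$. With $A_n$ as in (2.1), choose $f\in\mathcal A$ and $n$ such that

$$E_f[|T|^q1_{A_n}]>W-\varepsilon.$$

The same inequality holds under $f_h$ for small $h$. Hence $Y=T1_{A_n^c}$ satisfies $E|Y|^q<\varepsilon$ under both densities. For the remaining part of $T$,

$$|E_{f_h}[T1_{A_n}]-E_f[T1_{A_n}]|\le n^2\|f_h-f\|_1=O(h^{\beta+m}).\tag{7.2}$$

Let $\pi$ and $\pi_h$ be the densities of the stopped experiment under $f$ and $f_h$, with respect to a common dominating measure. By Wald's identity, their Kullback–Leibler divergence is $E_fN\int f\log(f/f_h)$. This divergence dominates the squared Hellinger distance, so

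$$\int\frac{(\pi-\pi_h)^2}{\pi+\pi_h}\le2\int(\sqrt\pi-\sqrt{\pi_h})^2\le2E_fN\int\frac{(f-f_h)^2}{f_h}\le Ch^{2\beta+m}.$$

Here $C$ is independent of $f$, $n$ and $\varepsilon$. Apply Hölder's inequality with respect to $\pi+\pi_h$, and use $|\pi-\pi_h|\le\pi+\pi_h$ and $1/r>2$. This gives

$$|E_{f_h}Y-E_fY|\le(2\varepsilon)^{1/q}(Ch^{2\beta+m})^r=C^r(2\varepsilon)^{1/q}h^\beta.\tag{7.3}$$

By unbiasedness, $E_{f_h}T-E_fT=ah^\beta$. Add (7.2) and (7.3), divide by $h^\beta$, and let $h\to0$. We obtain $a\le C^r(2\varepsilon)^{1/q}$, which is false for small $\varepsilon$. This completes the proof.
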